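# Factorization bounds for a PSD quadratic form and ellipsoids in projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic form $x^TAx$ on a bounded polyhedron can be bounded from above by factorizing $A$ and passing from the Euclidean norm to the maximum norm. The best such bound $g^*$ measures the smallest origin-centred cube, arbitrarily rotated, that contains the transformed feasible set. We prove that $g^*$ is at most an absolute constant times the largest sum of squared semi-axes of an ellipsoid in an orthogonal projection of the symmetrized set. This quantity determines, up to an absolute constant, the supremum of $g^*$ over all objective matrices $0\preceq A'\preceq A$. The underlying theorem holds for every norm $p$ on $\mathbb R^n$: if each subspace has a Parseval frame with $\sum_i p(x_i)^2\le1$, then $\mathbb R^n$ has an orthonormal basis with $p(u_i)=O(n^{-1/2})$. The main tool is a theorem that places an exactly orthogonal matrix in a slight dilate of any symmetric convex set that is close, in the spectral norm, to a random orthogonal matrix. The results are existential.

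**Keywords** Convex quadratic form · Factorization · Maximum norm · Enclosing cube · Parseval frame · Random orthogonal matrix

## 1 Introduction

We study upper bounds on

$$f^*=\max\ x^TAx\quad\text{subject to } x\in\mathcal M, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is positive semidefinite of rank $r$ and $\mathcal M$ is a nonempty bounded convex polyhedron. The problem is NP-hard. Only compactness of $\mathcal M$ will be used.

Hladík, Hartman and Zamani [10] introduced the bound

$$f^*\le g^*(A):=r\cdot\min_{R\in\mathbb R^{r\times n}:\,A=R^TR}\ \max_{x\in\mathcal M}\|Rx\|_\infty^2 . \tag{2}$$

For fixed $R$, the inner problem reduces to $2r$ linear programs. They showed that (2) is a max–min inequality over the orthogonal group and that $g^*\le rf^*$. They asked for a theoretical description of $g^*$ and for the feasible sets on which it is a good bound.

The difficulty is that the $r$ rows of $R$ must be chosen together and must satisfy the orthogonality constraints exactly. Allowing arbitrarily many rows leads to a convex problem, studied for the $\ell_1$-norm in [2,3]. A random factorization gives a bound in terms of the Gaussian width (cf. [13]), which loses a logarithm already on a simplex.

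The same difficulty occurs in the construction of uniformly bounded orthonormal bases. Shiffman [21] and Marzo and Ortega-Cerdà [17] obtained bounded orthonormal systems containing a proportion of the required vectors. Complete bases were found by Bourgain [5] in low dimensions, and recently for homogeneous polynomials [9,25], spherical polynomials [8] and holomorphic sections [22]. These constructions use the structure of the particular function space. We know of no earlier dimension-free criterion for general norms.

*Results.* For an ellipsoid, the squared half-diagonal of the smallest enclosing cube equals the sum of the squared semi-axes. Theorem 1 shows that ellipsoids are the only obstruction for an arbitrary feasible set, provided we look for them in all orthogonal projections. It determines, up to an absolute constant, the least majorant of $g^*$ that is monotone in $A$. Passing to this majorant is analogous to passing from discrepancy to hereditary discrepancy; see [7]. The lower bound need not hold for $g^*(A)$ itself (Example 1).

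Theorem 2 is the corresponding statement on orthonormal bases. With an additional factor $\log n$ it follows from a greedy argument, and the work lies in removing that factor. For this we prove Theorem 3, on orthogonal matrices in convex sets, which applies to any origin-symmetric convex constraints.

*Notation.* We write $\|\cdot\|_2$ for the Euclidean norm of vectors and the spectral norm of matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $\langle X,Y\rangle=\operatorname{tr}X^TY$ and $\operatorname{sym}X=(X+X^T)/2$. For a subspace $E$, the symbols $P_E$, $B_E$ and $\gamma_E$ denote its orthogonal projector, unit ball and standard Gaussian measure, with $\gamma_E(\mathcal S):=\gamma_E(\mathcal S\cap E)$. A Parseval frame of $E$ is a finite family with $\sum_i x_ix_i^T=P_E$. A random orthogonal matrix is always Haar distributed. The letters $C,C',c$ denote positive absolute constants that may change from line to line. Standard inequalities for Gaussian and Rademacher processes can be found in [14].

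## 2 Upper bounds by inscribed ellipsoids

Fix a factorization $A=G^TG$ with $G\in\mathbb R^{r\times n}$. Put

$$\mathcal K:=\operatorname{conv}(G\mathcal M\cup-G\mathcal M),\qquad p(u):=\max_{y\in\mathcal K}u^Ty .$$

All full rank factors of $A$ have the form $HG$ with $H$ orthogonal [10]. Hence

$$g^*(A)=r\cdot\min\ \max_i\,p(u_i)^2, \tag{3}$$

where the minimum runs over orthonormal bases $u_1,\dots,u_r$ of $\mathbb R^r$. We set $g^*(0):=0$.

For any seminorm $p$ on a Euclidean space, define

$$s(p):=\sup\{\operatorname{tr}Q;\ E\text{ a subspace},\ Q=P_EQP_E\succeq0,\ u^TQu\le p(u)^2\ \ \forall u\in E\}. \tag{4}$$

For the seminorm above, write $s^*(A):=s(p)$. The constraint in (4) then says that $Q^{1/2}B_E\subseteq P_E\mathcal K$. Thus $s^*(A)$ is the largest sum of squared semi-axes of an origin-centred, possibly degenerate, ellipsoid in an orthogonal projection of $\mathcal K$. If only segments were allowed, we would obtain $f^*$.

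**Theorem 1** *There is an absolute constant $C$ such that, for every nonempty compact $\mathcal M$ and every $A\succeq0$,*

$$s^*(A)\ \le\ \sup_{0\preceq A'\preceq A}g^*(A')\ \le\ C\cdot s^*(A). \tag{5}$$

*In particular, $f^*\le g^*(A)\le C\cdot s^*(A)$.*

We derive this from the next theorem, which is proved in Sect. 4.

**Theorem 2** *For every seminorm $p$ on $\mathbb R^n$ there is an orthonormal basis $u_1,\dots,u_n$ such that $n\cdot p(u_i)^2\le C\cdot s(p)$ for all $i$.*

The quantity $s(p)$ has a dual description. Call $\sum_ip(x_i)^2$ the *cost* of a finite family of vectors. For $S\succeq0$, let $\tau(S)$ be the infimum of the costs of all decompositions $S=\sum_ix_ix_i^T$. The vectors of such a decomposition lie in the range of $S$. For the $\ell_1$-norm, the duality behind the next proposition appears in [2].

**Proposition 1** *We have $s(p)=\sup_E\tau(P_E)=\sup_{0\preceq S\preceq I}\tau(S)$.*

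*Proof* Let $(E,Q)$ be feasible in (4) and let $(x_i)$ be a Parseval frame of $E$. Then $\operatorname{tr}Q=\sum_i x_i^TQx_i\le\sum_i p(x_i)^2$. So $s(p)\le\sup_E\tau(P_E)$.

Now let $0\preceq S\preceq I$ have range $F$. The function $\tau$ is finite and sublinear on the cone of positive semidefinite matrices with range in $F$, and $S$ lies in the relative interior of this cone. A subgradient at $S$ is a symmetric matrix $Q=P_FQP_F$ such that $\langle Q,S\rangle=\tau(S)$ and $\langle Q,S'\rangle\le\tau(S')$ on the cone. In particular, $u^TQu\le p(u)^2$ for $u\in F$. Let $Q_+$ be the positive part of $Q$ and let $E$ be its range. Then $(E,Q_+)$ is feasible in (4), and $\tau(S)\le\operatorname{tr}Q_+\le s(p)$. □

So Theorem 2 has the following form. If every subspace has a Parseval frame of cost at most $1$, then every nonzero subspace $E$ has an orthonormal basis with $p(u_i)\le C/\sqrt{\dim E}$. The converse, up to the constant, is immediate.

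*Proof of Theorem 1* Let $(E,Q)$ be feasible in (4) with $k:=\dim E\ge1$, and put $A':=G^TP_EG\preceq A$. The full rank factors of $A'$ have rows $u_i^TG$, where $(u_i)$ is an orthonormal basis of $E$. Since

$$k\max_ip(u_i)^2\ge\sum_iu_i^TQu_i=\operatorname{tr}Q,$$

the first inequality follows.

Let $0\ne A'\preceq A$ be positive semidefinite. A full rank factor of $A'$ has the form $TG$, where $\|T\|_2\le1$ and $T^T$ is injective. Its seminorm is $p'(u)=p(T^Tu)$. If $0\preceq S'\preceq I$, then $0\preceq T^TS'T\preceq I$. Every decomposition of $T^TS'T$ is the image under $T^T$ of a decomposition of $S'$ with the same cost. By Proposition 1, $s^*(A')\le s^*(A)$. Theorem 2 and (3) now give $g^*(A')\le Cs^*(A')\le Cs^*(A)$. □

The following examples show that the supremum in (5) and the subspaces in Theorem 2 are both needed.

*Example 1* Let $\mathcal M=[-1,1]^n$ and $A=I_n$. Then $g^*(A)=f^*=n$ and $p=\|\cdot\|_1$. Kashin's theorem [11] gives a subspace of dimension at least $n/2$ on which $\|u\|_1\ge c\sqrt n\,\|u\|_2$. Hence $s^*(A)\ge cn^2$. The bound (2) is exact for $A$, but it is wrong by a factor of order $n$ for some projector $A'\preceq A$.

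*Example 2* Tikhomirov [24] found symmetric convex bodies $\mathcal L\subseteq\mathbb R^n$ at Banach–Mazur distance $\Delta\ge n^{5/9-o(1)}$ from the cross-polytope. Position $\mathcal L$ so that its minimal volume enclosing ellipsoid is the unit ball, and let $p$ be its norm. John's decomposition gives $\tau(I_n)\le n$.

Suppose an orthonormal basis satisfies $p(u_i)\le t$, and put $\mathcal X:=\operatorname{conv}\{\pm u_i\}$. Then $t^{-1}\mathcal X\subseteq\mathcal L\subseteq\sqrt n\,\mathcal X$. Therefore $nt^2\ge\Delta^2\ge n^{1/9-o(1)}\tau(I_n)$. A cheap frame of the whole space alone does not yield a cheap orthonormal basis.

### 2.1 Upper bounds by random signs

Theorem 1 allows us to replace the Gaussian width by an average over random signs, taken in any factorization with any number of rows.

**Proposition 2** *Let $A=R^TR$ with $R\in\mathbb R^{m\times n}$, and let $b$ be uniform on $\{\pm1\}^m$. Then*

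$$s^*(A)\le4\pi^2\,\mathbb E\max_{x\in\mathcal M}(b^TRx)^2 .$$

*Proof* We use the argument of the van Trees inequality. Identify $\mathbb R^r$ isometrically with the range of $R$. Then $p$ extends to $\mathbb R^m$ by $p(u)=\max_{x\in\mathcal M}|u^TRx|$.

Let $\eta\in[-1,1]^m$ have density $\phi(t)=\prod_i\cos^2(\pi t_i/2)$. The vector $\zeta:=-\nabla\ln\phi(\eta)$ satisfies $\mathbb E\zeta\zeta^T=\pi^2I_m$. Given $(E,Q)$ feasible in (4), put

$$y:=\eta-\mathbb E[\eta\mid P_{E^\perp}\eta]\in E .$$

For $u\in E$, integration by parts in the direction $u$ gives $\mathbb E(u^Ty)(u^T\zeta)=\|u\|_2^2$. By the Cauchy–Schwarz inequality, $\mathbb Eyy^T\succeq\pi^{-2}P_E$. Jensen's inequality and the contraction principle then yield

$$\pi^{-2}\operatorname{tr}Q\le\mathbb E\,p(y)^2\le4\,\mathbb E\,p(\eta)^2\le4\,\mathbb E\,p(b)^2. \qquad\square$$

*Remark 1* On the standard simplex, Proposition 2 gives $s^*(I_n)\le4\pi^2$, so $g^*(A)\le C\|A\|_2$ by (5). This very special case already yields bounded bases of function spaces.

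Let $X\subseteq L_2(\mu)$ be a $k$-dimensional space of real functions. Suppose that $m\le\beta k$ points $y_j$ satisfy, for all $f\in X$,

$$\|f\|_\infty\le\beta\max_j|f(y_j)|,\qquad\sum_jf(y_j)^2\le\beta m\|f\|_2^2 .$$

Let $G$ be the $k\times m$ matrix of the values of an orthonormal basis of $X$. Then $\|G^TG\|_2\le\beta m$, so $X$ has an orthonormal basis uniformly bounded by $C\beta^2$. For spherical polynomials such bases were constructed in [8], and we claim no novelty for that conclusion.

## 3 Orthogonal matrices in convex sets

**Theorem 3** *Let $\mathcal C\subseteq\mathbb R^{n\times n}$ be nonempty, closed, convex and origin-symmetric. Suppose that a random orthogonal matrix $H$ satisfies*

$$\varepsilon:=\mathbb E\min_{X\in\mathcal C}\|H-X\|_2\le10^{-7}.$$

*Then $(1+2400\varepsilon)\,\mathcal C$ contains an orthogonal matrix.*

We will solve $X^TX=I$ by successive corrections taken from $\mathcal C$. The iteration resembles the computation of Kashin representations in [15]. Its linear step is supplied by Lemma 1, a matrix analogue of Kashin's splitting [11].

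First we recall a comparison of Marcus and Pisier [16]. Let $\Gamma_n$ be a standard Gaussian $n\times n$ matrix with polar decomposition $\Gamma_n=H\Sigma$. Then $H$ is Haar distributed and independent of $\Sigma$. For every norm $\nu$,

$$\mathbb E[\Gamma_n\mid H]=c_n\sqrt n\,H\ \text{ with }c_n\ge\tfrac12,\qquad\mathbb E\,\nu(\Gamma_n)\le2\sqrt n\ \mathbb E\,\nu(H). \tag{6}$$

The bound on $c_n$ follows from Hölder's inequality, since $\mathbb E\operatorname{tr}\Sigma^2=n^2$ and $\mathbb E\operatorname{tr}\Sigma^4=n^2(2n+1)$. The last inequality holds because $\mathbb E\|\Sigma\|_2\le2\sqrt n$ and $\Sigma/\|\Sigma\|_2$ is a convex combination of orthogonal matrices.

**Lemma 1** *Let $\nu$ be any norm on $\mathbb R^{n\times n}$. For orthogonal $H$ put*

$$\kappa(H):=\max_{T=T^T,\ \|T\|_2\le1}\ \min\{\nu(Y);\ \operatorname{sym}(H^TY)=T\}.$$

*Then $\mathbb E\,\kappa(H)\le49\,\mathbb E\,\nu(H)$ for a random orthogonal $H$.*

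*Proof* The case $n=1$ is trivial, so let $n\ge2$. Let $\mathcal Z$ be the unit ball of the dual norm, and put $\mathcal S(H):=\{S=S^T;\ HS\in\mathcal Z\}$. The adjoint of $Y\mapsto\operatorname{sym}(H^TY)$ is $S\mapsto HS$. By duality,

$$\kappa(H)=\max_{S\in\mathcal S(H)}\|S\|_* .$$

For $S\in\mathcal S(H)$ we have $|\operatorname{tr}S|=|\langle H,HS\rangle|\le\nu(H)$. It remains to control the traceless part of $S$.

*One off-diagonal block.* Fix an orthogonal matrix $P=(P_1\ P_2)$, where $P_1$ has $k:=\lceil n/2\rceil$ columns. We claim that

$$\mathbb E\max_{S\in\mathcal S(H)}\|P_1^TSP_2\|_*\le8\,\mathbb E\,\nu(H). \tag{7}$$

Write $H=B_1UP_1^T+B_2P_2^T$, where $B=(B_1\ B_2)$ and $U$ are independent random orthogonal matrices of sizes $n$ and $k$. Condition on $B$. For any $Z\in\mathbb R^{n\times n}$ define

$$Z_1:=B_1^TZP_2,\qquad Z_2:=P_1^TZ^TB_2,\qquad\hat Z:=\begin{pmatrix}Z_1\\Z_2\end{pmatrix}.$$

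Let $\Psi(Z)$ be the upper right $k\times k$ block of $(\hat Z\hat Z^T)^{1/2}$. The map $\Psi$ does not depend on $U$.

The matrices $Z_1$ and $Z_2^T$ are distinct blocks of $B^TZP$, so $Z\mapsto\hat Z$ is a contraction in the Frobenius norm. The Araki–Yamagami inequality [1] states that

$$\|(XX^T)^{1/2}-(YY^T)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F .$$

An off-diagonal block carries at most half of the squared Frobenius norm of a symmetric matrix. Hence $\Psi$ is $1$-Lipschitz.

Now let $Z=HS$ with $S\in\mathcal S(H)$. Since $S=H^TZ=Z^TH$, we have $P_1^TSP_2=U^TZ_1=Z_2$. Thus $\hat Z=\binom{U}{I}Z_2$, and consequently

$$\Psi(Z)=\tfrac1{\sqrt2}\,U(Z_2Z_2^T)^{1/2},\qquad\|P_1^TSP_2\|_*=\sqrt2\,\langle U,\Psi(Z)\rangle .$$

By (6), Jensen's inequality and the Sudakov–Fernique inequality,

$$\mathbb E_U\max_{Z\in\mathcal Z}\langle U,\Psi(Z)\rangle\le\frac2{\sqrt k}\,\mathbb E\max_{Z\in\mathcal Z}\langle\Gamma_k,\Psi(Z)\rangle\le\frac2{\sqrt k}\,\mathbb E\,\nu(\Gamma_n)\le4\sqrt2\ \mathbb E\,\nu(H).$$

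This proves (7).

*Averaging over blocks.* Let $P$ be random and independent of $H$, and put $\Pi:=P_1P_1^T$. The map

$$S\mapsto\Pi S(I-\Pi)+(I-\Pi)S\Pi$$

is an orthogonal projector of rank $k(n-k)$ on the symmetric matrices. Its expectation is self-adjoint, annihilates $I$, and commutes with orthogonal conjugations. The traceless symmetric matrices form an irreducible representation, so on them the expectation is the scalar

$$\frac{k(n-k)}{n(n+1)/2-1}\ge\frac13 .$$

Hence $\|S\|_*\le|\operatorname{tr}S|+6\,\mathbb E_P\|P_1^TSP_2\|_*$ for every symmetric $S$. Maximize over $\mathcal S(H)$, move the maximum inside $\mathbb E_P$, and apply (7). □

*Proof of Theorem 3* Assume $\varepsilon>0$, the other case being trivial. Put $\mathcal C_0:=\{X\in\mathcal C;\ \|X\|_2\le2\}$, and let $\nu$ be the norm with unit ball $\mathcal C_0+\{X;\ \|X\|_2\le\varepsilon\}$.

Since $0\in\mathcal C$, a point of $\mathcal C$ nearest to $H$ lies in $\mathcal C_0$. So $\nu(H)\le1+\varepsilon^{-1}\min_{X\in\mathcal C}\|H-X\|_2$, which gives $\mathbb E\,\nu(H)\le2$.

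By Lemma 1 and Markov's inequality, there are an orthogonal $H$ and $X_0\in\mathcal C$ with $\|X_0-H\|_2\le3\varepsilon$ and $\kappa(H)\le\kappa:=300$. Therefore every symmetric $T$ admits a matrix $Y$ with

$$Y\in\kappa\|T\|_2\,\mathcal C_0,\qquad\|\operatorname{sym}(H^TY)-T\|_2\le\kappa\varepsilon\|T\|_2. \tag{8}$$

Given $X_j$, put $T_j:=(I-X_j^TX_j)/2$, choose $Y_j$ for $T_j$ by (8), and put $X_{j+1}:=X_j+Y_j$. We show that $\|T_j\|_2\le4\varepsilon2^{-j}$. This holds for $j=0$. If it holds up to $j$, then $\|X_j-H\|_2\le(3+16\kappa)\varepsilon$. Moreover,

$$T_{j+1}=T_j-\operatorname{sym}(H^TY_j)-\operatorname{sym}\big((X_j-H)^TY_j\big)-\tfrac12Y_j^TY_j .$$

Using $\|Y_j\|_2\le2\kappa\|T_j\|_2$, we get

$$\|T_{j+1}\|_2\le\big(\kappa+2\kappa(3+16\kappa)+8\kappa^2\big)\varepsilon\|T_j\|_2\le\tfrac12\|T_j\|_2 .$$

Thus $X_j$ converges to an orthogonal matrix, and the limit lies in $(1+8\kappa\varepsilon)\mathcal C$. □

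## 4 Orthonormal bases for general norms

In this section we prove Theorem 2. By homogeneity it suffices to treat $s(p)\le1$. Replacing $p^2$ by $(p^2+\|\cdot\|_2^2/n)/3$, we may assume that $p$ is a norm with $s(p)<1$. By Proposition 1,

$$\text{every }S\succeq0\text{ has a decomposition }S=\textstyle\sum_ix_ix_i^T\text{ of cost at most }\|S\|_2. \tag{9}$$

Denote by $\mathcal L$ the unit ball of $p$.

We will split $\mathbb R^n$ into three orthogonal subspaces. In the first, a basis is chosen greedily. The second has a cheap Parseval frame with a small number of excess vectors. In the third, Theorem 3 provides a basis that absorbs this excess.

### 4.1 Rank-one decompositions

The rank reduction in the first lemma is classical; cf. [3].

**Lemma 2** *If $S\succeq0$ has rank $k\ge1$, then there is $x$ such that $p(x)^2\le\|S\|_2/k$ and $S-xx^T$ is positive semidefinite of rank $k-1$. For $S=P_E$, the vector $x$ is a unit vector in $E$.*

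*Proof* A decomposition from (9) satisfies $\sum_ix_i^TS^\dagger x_i=k$, where $S^\dagger$ is the pseudoinverse. Hence some nonzero $x_i$ has $p(x_i)^2\le(\|S\|_2/k)\,x_i^TS^\dagger x_i$. Rescale it so that $x^TS^\dagger x=1$. □

**Lemma 3** *Every $S\succeq0$ of rank $k$ has a decomposition with at most $146k$ terms and cost at most $3\|S\|_2$.*

*Proof* We use induction on $k$, the case $k=0$ being trivial. We need the theorem of Batson, Spielman and Srivastava [4] in the following form. If $M=\sum_jy_jy_j^T$ has rank at most $l$, then there are weights $w_j\ge0$, at most $36l$ of them nonzero, with $\frac12M\preceq\sum_jw_jy_jy_j^T\preceq M$.

Take a decomposition from (9), of cost $\beta$, and apply this theorem to the vectors $(x_i,\pm p(x_i))/\sqrt2$. Their matrix $M$ is $\operatorname{diag}(S,\beta)$. Reading off the diagonal blocks, we obtain at most $72k$ vectors of cost at most $\|S\|_2$ whose outer products leave a remainder between $0$ and $S/2$.

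Apply Lemma 2 to the remainder until its rank is at most $\lfloor k/2\rfloor$. This takes at most $k$ vectors and costs at most $\frac12\|S\|_2\sum_{k/2<j\le k}1/j\le\frac12\|S\|_2$. By induction, what is left needs at most $73k$ vectors and costs at most $\frac32\|S\|_2$. □

The next lemma is a version of Olevskii's mixing by Haar matrices [18].

**Lemma 4** *If $\mathbb R^n$ has an orthonormal basis of cost at most $\beta^2$, then it has one with $p(u_i)\le4\beta/\sqrt n$ for all $i$.*

*Proof* Let $\beta=1$. Call a basis vector $u$ heavy if $np(u)^2>1$, and light otherwise. For a heavy $u$ choose the integer $t$ with $2^t\le np(u)^2<2^{t+1}$. The numbers $2^t$ sum to at most $n$, so we can assign to each heavy $u$ its own $2^t-1$ light vectors.

Start with the list $\{u\}$ and repeat the following $t$ times. Replace every $v$ in the list by $(v\pm w)/\sqrt2$, using a new light vector $w$ for each $v$. Orthonormality is preserved, and each resulting vector has norm at most

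$$2^{-t/2}p(u)+n^{-1/2}\sum_{l\ge1}2^{-l/2}<4/\sqrt n. \qquad\square$$

### 4.2 An absorbing subspace

We first derive a small ball estimate from covering numbers, in the spirit of [12].

**Lemma 5** *For $n\ge10$ there is a subspace $W$ of dimension $\lceil n/2\rceil$ such that, for all subspaces $V\subseteq W$ and all $t>0$,*

$$-\ln\gamma_V(t\mathcal L)\le1+C_1nt^{-4},$$

*where $C_1$ is an absolute constant.*

*Proof* Let $\mathcal N(\mathcal X,\mathcal Y)$ be the least number of translates of $\mathcal Y$ covering $\mathcal X$. By Pisier's theorem on regular $M$-ellipsoids [19, Chap. 7], there is an origin-centred ellipsoid $\mathcal D$ such that

$$\max\{\mathcal N(\mathcal L,t\mathcal D),\ \mathcal N(\mathcal D,t\mathcal L),\ \mathcal N(\mathcal L^\circ,t\mathcal D^\circ)\}\le\exp(Cnt^{-4/3})$$

for $t\ge1$. The volumetric bound $\mathcal N(\mathcal X,t\mathcal X)\le(3/t)^n$ extends this to $0<t<1$.

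In particular, $\operatorname{vol}(\mathcal L+\mathcal D)\le C^n\operatorname{vol}\mathcal D$. The volume ratio theorem [19, Chap. 6] therefore gives a subspace $F$ with $\dim F\ge3n/4$ and $\mathcal L\cap F\subseteq C\mathcal D$.

Let $W$ be spanned by the $\lceil n/2\rceil$ longest axes of $\mathcal D$. Then $\dim(F\cap W^\perp)\ge n/5$. By Lemma 2, $F\cap W^\perp$ contains a unit vector with $p(u)\le\sqrt{5/n}$. So one of the axes in $W^\perp$ has length at least $c\sqrt n$, and hence $c\sqrt n\,B_W\subseteq\mathcal D$. Putting $\mathcal K_W:=P_W\mathcal L^\circ$, we obtain for all $t>0$

$$\max\{\mathcal N(\sqrt n\,B_W,t\mathcal L),\ \mathcal N(\mathcal K_W,tn^{-1/2}B_W)\}\le\exp(Cnt^{-4/3}). \tag{10}$$

Let $\xi\sim\gamma_W$ and $\rho:=t^3/\sqrt n$. Duality and Dudley's inequality give

$$\mathbb E\min_{\substack{x,z\in W\\x+z=\xi}}\big(p(x)+\rho\|z\|_2\big)=\mathbb E\max_{y\in\mathcal K_W\cap\rho B_W}\xi^Ty\le C\int_0^{t^3}v^{-2/3}\,dv=3Ct .$$

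So $\xi\in C't\mathcal L+C't^{-2}\sqrt n\,B_W$ with probability at least $1/2$. By (10), applied at $t^3$, this set is covered by $\exp(Cnt^{-4})$ translates of $2C't\mathcal L$. Each translate meets $W$ in a subset of a translate of $4C't\mathcal L\cap W$. Anderson's inequality yields

$$\gamma_W(4C't\mathcal L)\ge\tfrac12\exp(-Cnt^{-4}).$$

This proves the claim for $V=W$.

For $V\subseteq W$, the function $y\mapsto\gamma_V(t\mathcal L-y)$ on $W\cap V^\perp$ is even and log-concave, so it is largest at $0$. Its Gaussian mean is $\gamma_W(t\mathcal L)$. Therefore $\gamma_V(t\mathcal L)\ge\gamma_W(t\mathcal L)$. □

From now on, for a subspace $V$ of dimension $d$, we fix an orthonormal basis and regard the rows of matrices with $d$ columns as vectors of $V$.

We will use the following estimate twice. Let an $m\times d$ matrix $Z$ be a $1$-Lipschitz function, in the Frobenius norm, of a standard Gaussian vector. Suppose that $\mathbb EZZ^T\preceq\beta^2I_m$. Then, for $1\le k\le m$,

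$$\mathbb E\max\{\|Z^Ta\|_2;\ \|a\|_2\le1,\ |\operatorname{supp}a|\le k\}\le2\beta+2\sqrt{2k\ln(5em/k)}. \tag{11}$$

Indeed, for a fixed unit vector $a$, the function $\|Z^Ta\|_2$ is $1$-Lipschitz with mean at most $\beta$. Now apply Gaussian concentration on $\frac12$-nets of at most $5^k$ points, one net for each support.

**Lemma 6** *For every $\omega>0$ there are $t_0$ and $n_0$, depending only on $\omega$, with the following property. If $n\ge n_0$, then there are a subspace $V\subseteq W$ of dimension $d\ge n/4$ and a decomposition $\Gamma_d=X+Z$ such that all rows of $X$ lie in $t_0\mathcal L$ and $\mathbb E\|Z\|_2\le\omega\sqrt d$.*

*Proof* Choose $\sigma\in(0,1)$ and then $\alpha>0$ so that

$$2\sigma+2\sqrt{2\sigma\ln(5e/\sigma)}+3\sqrt\sigma\le\omega,\qquad\sqrt{3e^\alpha(e^\alpha-1)}\le\sigma^2 .$$

By Lemma 5, for suitable $t_0$ and $n_0$ we have $\ln\gamma_W(t_0\mathcal L)\ge-\alpha n/4$.

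Start with $V=W$. Pass to a hyperplane of $V$ whenever this multiplies $\gamma_V(t_0\mathcal L)$ by more than $e^\alpha$. The process stops after at most $n/4$ steps, so $d\ge n/4$.

Let $\mu$ be $\gamma_V$ conditioned on $t_0\mathcal L$. Let $f$ be the density of its marginal in a unit direction $\theta\in V$, and let $\varphi$ be the standard normal density. Central sections have the largest Gaussian measure, as in the proof of Lemma 5. Hence the stopping rule gives $f\le e^\alpha\varphi$.

The function $h:=e^\alpha\varphi-f$ has integral $e^\alpha-1$ and satisfies $0\le h\le e^\alpha\varphi$. By the Cauchy–Schwarz inequality, $\int x^2h\le\sigma^2$. So $\int x^2f\ge1-\sigma^2$.

Caffarelli's contraction theorem [6] provides a $1$-Lipschitz map $\Phi$, the gradient of a convex function, that sends $\gamma_V$ to $\mu$. Its Jacobian $J$ satisfies $0\preceq J\preceq I$ almost everywhere. For $\xi\sim\gamma_V$, the vector $z(\xi):=\xi-\Phi(\xi)$ is therefore centred and $1$-Lipschitz in $\xi$. The Gaussian Poincaré inequality gives

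$$\mathbb E(\theta^Tz)^2+\mathbb E(\theta^T\Phi)^2\le\mathbb E\big(\|(I-J)\theta\|_2^2+\|J\theta\|_2^2\big)\le1 .$$

Thus $\mathbb E(\theta^Tz)^2\le\sigma^2$ for every unit $\theta$.

Apply $\Phi$ and $z$ to the rows of $\Gamma_d$ to obtain $X$ and $Z$. The rows $z_i$ of $Z$ are independent and centred, so (11) applies with $\beta=\sigma\sqrt d$. Symmetrization and contraction, with independent random signs $b_i$, also give

$$\mathbb E\max_{\|\theta\|_2=1}\|Z\theta\|_1\le\sigma d+2\,\mathbb E\Big\|\sum_ib_iz_i\Big\|_2\le3\sigma d .$$

Enlarge $n_0$ so that $k:=\lfloor\sigma d\rfloor\ge1$. Split a unit vector $a$ into its $k$ entries of largest modulus and a remainder, whose entries have modulus at most $(\sigma d)^{-1/2}$. Bound the first part of $Z^Ta$ by (11) and the second by the last display. This gives

$$\mathbb E\|Z\|_2\le\Big(2\sigma+2\sqrt{2\sigma\ln(5e/\sigma)}+3\sqrt\sigma\Big)\sqrt d\le\omega\sqrt d. \qquad\square$$

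The next lemma controls prescribed linear combinations of a small number of rows.

**Lemma 7** *Let $V\subseteq W$ have dimension $d$. Let $1\le m\le N\le n$, and let $o_1,\dots,o_N$ be a Parseval frame of $\mathbb R^m$. For $U\in\mathbb R^{m\times d}$ put*

$$q(U):=\Big(\sum_ip(U^To_i)^2\Big)^{1/2}.$$

*A standard Gaussian $m\times d$ matrix has a decomposition $\Gamma=X+Z$ with $q(X)\le7\sqrt n$ and $\mathbb E\|Z\|_2\le C\sqrt N$.*

*Proof* For a subspace $F\subseteq\mathbb R^m$ of dimension $k\ge1$, define

$$\mathcal C_F:=\{U=P_FU;\ p(U^To_i)\le(n/k)^{1/4}\|P_Fo_i\|_2\ \ \forall i\}.$$

On this set $q\le(nk)^{1/4}$, because $\sum_i\|P_Fo_i\|_2^2=k$.

Each vector $(P_F\Gamma)^To_i$ is $\|P_Fo_i\|_2$ times a standard Gaussian vector of $V$. Royen's Gaussian correlation inequality [20] says that the Gaussian measure of an intersection of origin-symmetric convex sets is at least the product of their measures. With Lemma 5, it gives

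$$-\ln\mathbb P(P_F\Gamma\in\mathcal C_F)\le N(1+C_1k).$$

Let $Z_F$ be $P_F\Gamma$ minus its nearest point in $\mathcal C_F$, in the Frobenius norm. It is a $1$-Lipschitz function of $P_F\Gamma$. By Talagrand's transportation inequality [23], the mean squared distance from a standard Gaussian vector to a set of Gaussian measure $a$ is at most $2\ln(1/a)$. Hence

$$\mathbb E\|Z_F\|_F^2\le C_2Nk,\qquad C_2:=2(1+C_1). \tag{12}$$

Call a map $\Gamma\mapsto Z$ *admissible* if it is $1$-Lipschitz and $q(\Gamma-Z)\le7\sqrt n$ everywhere. The admissible maps form a convex set.

Let $S\succeq0$ have trace $1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $F_j$ be spanned by the eigenvectors with indices in $[2^j,2^{j+1})$, and put $Z:=\sum_jZ_{F_j}$. This map is admissible, since the $F_j$ are orthogonal and $\sum_{2^j\le m}(n2^j)^{1/4}\le7\sqrt n$. By (12),

$$\langle S,\mathbb EZZ^T\rangle\le C_2N\sum_j2^j\lambda_{2^j}\le2C_2N. \tag{13}$$

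Consider the symmetric matrices $Y$ such that $Y\succeq\mathbb EZZ^T$ for some admissible $Z$. They form a convex set, which is closed under adding positive semidefinite matrices. If this set did not contain $3C_2N\,I_m$, separation would give an $S\succeq0$ of trace $1$ with $\langle S,Y\rangle\ge3C_2N$ throughout the set. This contradicts (13).

So some admissible $Z$ satisfies $\mathbb EZZ^T\preceq3C_2N\,I_m$. Apply (11) with $k=m$. □

**Proposition 3** *There are absolute constants $\delta\in(0,1)$ and $n_0$ such that, for $n\ge n_0$, some subspace $V\subseteq W$ of dimension $d\ge n/4$ has the following property. For all $0\le m\le N\le\delta d$ and every Parseval frame $o_1,\dots,o_N$ of $\mathbb R^m$, there is an orthonormal basis $v_1,\dots,v_d$ of $V$ with*

$$\sum_{i=1}^Np\Big(\sum_{l=1}^m(o_i)_l\,v_l\Big)^2+\sum_{l>m}p(v_l)^2\le C. \tag{14}$$

*Proof* Take $V$ and $t_0$ from Lemma 6 with $\omega:=10^{-8}$. For a $d\times d$ matrix $U$ with rows $v_l$, denote the left-hand side of (14) by $\chi(U)^2$. Then $\chi$ is a norm.

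Decompose the first $m$ rows of $\Gamma_d$ by Lemma 7 and the remaining rows by Lemma 6. For a sufficiently small absolute $\delta$, this gives $\Gamma_d=X+Z$ with

$$\chi(X)^2\le49n+t_0^2d\le(196+t_0^2)d,\qquad\mathbb E\|Z\|_2\le2\omega\sqrt d .$$

Take conditional expectations with respect to the orthogonal polar factor $H$ of $\Gamma_d$, and use (6). By convexity, the mean spectral distance from $H$ to

$$\mathcal C:=\{U;\ \chi(U)^2\le4(196+t_0^2)\}$$

is at most $4\omega\le10^{-7}$. By Theorem 3, $2\mathcal C$ contains an orthogonal matrix. Its rows form the required basis. □

### 4.3 Proof of Theorem 2

By Lemma 4, it suffices to find an orthonormal basis of cost at most $C$. If $n$ is below an absolute constant, repeated use of Lemma 2 gives a basis of cost at most $1+\ln n$, and we are done.

Otherwise, take $V$ from Proposition 3. We may assume that $k:=\lfloor\delta d/146\rfloor\ge1$. Note that $\dim V^\perp\ge\lfloor n/2\rfloor\ge k$.

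Use Lemma 2 to select orthonormal vectors in $V^\perp$ until their orthogonal complement $E$ in $V^\perp$ has dimension $k$. Their cost is at most

$$\sum_{j=k+1}^n\frac1j\le\frac n{k+1}\le\frac{584}\delta .$$

By Lemma 3, $E$ has a Parseval frame $x_1,\dots,x_N$ of cost at most $3$, with $N\le146k\le\delta d$. In an orthonormal basis of $E$, these vectors are the rows of an $N\times k$ matrix with orthonormal columns. Complete this matrix to an orthogonal one (Naimark's dilation). Let $o_i\in\mathbb R^m$, where $m:=N-k$, be the rows of the added block. They form a Parseval frame of $\mathbb R^m$.

Choose $v_1,\dots,v_d$ for this frame by Proposition 3. The vectors

$$x_i+\sum_{l=1}^m(o_i)_l\,v_l,\qquad i=1,\dots,N,$$

form an orthonormal basis of $E\oplus\operatorname{span}\{v_1,\dots,v_m\}$. Together with $v_{m+1},\dots,v_d$ and the greedily selected vectors, they form an orthonormal basis of $\mathbb R^n$. By (14) and the triangle inequality, its cost is at most $C$. □

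## 5 Conclusion

We bounded the best factorization bound $g^*$ by an absolute multiple of a geometric quantity $s^*$, for every compact feasible set. Up to that constant, $s^*$ is the least majorant of $g^*$ that is monotone in the objective matrix. Consequently, one has $g^*(A')=O(f^*)$ for all $0\preceq A'\preceq A$, with $f^*$ the optimum for $A$, exactly when every ellipsoid in a projection of $\mathcal K$ has sum of squared semi-axes $O(f^*)$.

Three questions remain open.

First, the proof gives no polynomial time algorithm. The linear steps in Theorem 3 are convex programs, but we do not show how to find the decompositions (9) or the subspace $V$ efficiently.

Second, the constant in (5) obtained from our proof is very large, and its best value is unknown.

Third, Theorem 3 applies to the constraint $\max_{x\in\mathcal M}\|XGx\|\le t$ for any vector norm. We do not know what should replace $s^*$ for the bounds based on other norms that were introduced in [10].

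## References

1. Araki, H., Yamagami, S.: An inequality for Hilbert–Schmidt norm. Commun. Math. Phys. **81**, 89–96 (1981)
2. Balan, R., Jiang, F.: Factorization of positive-semidefinite operators with absolutely summable entries. arXiv:2409.20372
3. Balan, R., Okoudjou, K.A., Rawson, M., Wang, Y., Zhang, R.: Optimal $\ell^1$ rank one matrix decompositions. arXiv:2002.00879
4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**(6), 1704–1721 (2012)
5. Bourgain, J.: On uniformly bounded basis in spaces of holomorphic functions. arXiv:1506.05694
6. Caffarelli, L.A.: Monotonicity properties of optimal transportation and the FKG and related inequalities. Commun. Math. Phys. **214**, 547–563 (2000)
7. Dadush, D., Nikolov, A., Talwar, K., Tomczak-Jaegermann, N.: Balancing vectors in any norm. In: Proceedings of FOCS 2018, pp. 1–10 (2018)
8. Dai, F., Ran, J.: Uniformly bounded real orthonormal bases of spherical harmonics and spherical polynomials. arXiv:2612.12442
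9. Gonçalves, F., Ferreira, J.P., Radziwiłł, M.: Uniformly bounded orthonormal bases of homogeneous polynomials on the complex sphere. arXiv:2610.14160
10. Hladík, M., Hartman, D., Zamani, M.: Maximization of a PSD quadratic form and factorization. Optim. Lett. (2020). https://doi.org/10.1007/s11590-020-01624-w
11. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)
12. Kuelbs, J., Li, W.V.: Metric entropy and the small ball problem for Gaussian measures. J. Funct. Anal. **116**, 133–157 (1993)
13. Kwapień, S., Szymański, B.: Some remarks on Gaussian measures in Banach spaces. Probab. Math. Stat. **1**, 59–65 (1980)
14. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
15. Lyubarskii, Yu., Vershynin, R.: Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory **56**(7), 3491–3501 (2010)
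16. Marcus, M.B., Pisier, G.: Random Fourier Series with Applications to Harmonic Analysis. Princeton University Press, Princeton (1981)
17. Marzo, J., Ortega-Cerdà, J.: Uniformly bounded orthonormal polynomials on the sphere. arXiv:1405.5417
18. Olevskii, A.M.: Fourier Series with Respect to General Orthogonal Systems. Springer, New York (1975)
19. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge (1989)
20. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. **48**, 139–145 (2014)
21. Shiffman, B.: Uniformly bounded orthonormal sections of positive line bundles on complex manifolds. arXiv:1404.1508
22. Sun, J.: Uniformly bounded orthonormal bases of holomorphic sections. arXiv:2612.40884
23. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)
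24. Tikhomirov, K.: On the Banach–Mazur distance to the cross-polytope. Adv. Math. **345**, 598–617 (2019)
25. Wang, P., Zhang, F., Zhu, Z.: Rudin's problem on uniformly bounded homogeneous orthonormal bases. arXiv:2610.29946
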